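# Privacy of Dependent Users Under Staggered Pseudonym Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing pseudonyms every $m$ samples protects users against statistical matching by keeping their traces short. Existing thresholds for dependent users assume that everyone changes at the same instant. If two friends change at different instants, the trace of one can bridge the change of the other. We determine how closely friends must synchronize. We consider $n$ users in dependent groups of fixed size, with finite-alphabet data that are i.i.d. in time and joint laws drawn from a regular prior of dimension $d\ge2$. All groups follow one periodic schedule with $m\gg(\log n)^3$, and the adversary is computationally unbounded. For pairs whose changes are $\tau$ samples apart, the threshold is
$$\tau J_\alpha+\frac d2\log m=\log n,\qquad \alpha=\frac{d+2}{d+4},$$
where $J_\alpha$ is the doubly minimized Rényi mutual information of the pair. If the left side is smaller by a constant factor, the pair has perfect privacy however long it is observed. If it is larger by a constant factor, sufficiently long observation leaves the pair no privacy. We prove the corresponding formula for every fixed group size. We also exhibit a range of offsets in which consecutive pseudonyms can be linked reliably and privacy is nevertheless perfect.

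## I. Introduction

Many services collect a long record of each user's locations or activities. Removing names gives limited protection, because a long record can be matched to a statistical profile of its owner. A standard remedy is to replace every pseudonym after $m$ samples. Montazeri, Houmansadr, and Pishro-Nik [2] proved that $n$ independent users with i.i.d. data on $r$ symbols have perfect privacy when $m$ is polynomially smaller than $n^{2/(r-1)}$. Converse results, including obfuscation, appear in [3].

Takbiri, Houmansadr, Goeckel, and Pishro-Nik [1] showed that dependency between users weakens this protection. Their adversary reconstructs the association graph and matches whole groups to their profiles. A group of $s$ users then has no privacy once $m$ is polynomially larger than $n^{2/(s(r-1))}$. Gaussian traces and learned profiles are treated in [4], [5]. All of these attacks examine one period, at whose beginning every user receives a new pseudonym.

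We ask what happens when the changes are not simultaneous. Suppose that the users change in a few large batches, at different offsets within the period. This is harmless for independent users, since each batch is a large anonymity set of its own. For dependent users, the old and new traces of a user are both correlated with a single trace of a friend. The adversary may therefore assemble a long record from short ones. How large an offset can be tolerated?

Attacks of this kind are known when several identifiers belong to one person. Becker, Li, and Starobinski [6] track Bluetooth devices whose addresses and payload tokens change at different times, and Dutta et al. [7] link identifiers across protocols. In our problem the bridge is a statistical dependency between different people, and the goal is a threshold that holds against every attack.

A single change is a database alignment problem. Recovery of most of an alignment is governed by mutual information [8], and exact recovery by the cycle mutual information of [9]. Error rates for Gaussian models are studied in [10], and matching of several views in [11], [12]. Kunisky and Niles-Weed [13] discuss tracking particles by repeated matching, and ask whether processing all snapshots together does better. These results do not determine our threshold. Here the number of successive alignments is unbounded, and every correct link sharpens the profile estimates that help with the other links. We know of no earlier sharp threshold for this problem.

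Section II gives the model. Section III proves the loss of privacy above the threshold, and Section IV extends it to an adversary who knows only marginal profiles, as in [1]. Section V proves perfect privacy below the threshold, and Section VI concludes.

### A. Summary of the Results

Let the members of each group change pseudonyms at offsets $\tau_1\le\dots\le\tau_s$, numbered so that the longest gap in the period follows $\tau_s$. For a group with joint law $P$, put
$$\Lambda_n(P)=\sum_{j=1}^{s-1}(\tau_{j+1}-\tau_j)\,J_\alpha(X_1,\dots,X_j\,;X_{j+1},\dots,X_s)+\frac d2\log m,\qquad\alpha=\frac{d+2}{d+4}.$$
Under the assumptions of Section II, which include $m\gg(\log n)^3$, we prove the following for each fixed $\epsilon\in(0,1)$.

- If $\Lambda_n(P)\ge(1+\epsilon)\log n$, the group has no privacy. An adversary who knows the joint laws needs $O(m+n^{2/d}(\log n)^3)$ time steps (Theorem 1). With a longer observation, the marginals and the groups suffice, provided that the marginals have an atomless prior (Theorem 2).
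- If $\Lambda_n(P)\le(1-\epsilon)\log n$, the group has perfect privacy for every observation length, even if the joint laws are known (Theorem 3).
- For offsets of order $\log n$, one change can be bridged as soon as the first inequality holds with Shannon's mutual information in place of $J_\alpha$ (Theorem 4). This condition is strictly weaker.

In particular, spreading the changes evenly over the period destroys privacy for every $m\gg(\log n)^3$. The attacks in [1], [4], [5] require $m$ to be polynomial in $n$.

The order $\alpha$ has a simple informal explanation. Suppose that the adversary loses track whenever the data around a change have a certain atypical empirical distribution, of probability $e^{-D}$ and total mutual information $I$. Between two such changes there are about $me^D$ samples. These leave $n(me^D)^{-d/2}$ groups with a compatible profile. A fraction $e^{-D}$ of them are lost at the same change, and a fraction $e^{-I}$ of those fit the data. The number of competitors is thus
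$$n\,m^{-d/2}\exp\{-I-(1+d/2)D\}.$$
Optimizing over the empirical distribution gives $J_\alpha$.

## II. Framework

Logarithms are natural, and $\|\cdot\|$ is the maximum norm. The integers $r,s\ge2$ are fixed.

**Data Points Model:** There are $n=sN$ users in $N$ groups. User $(g,j)$ is member $j$ of group $g$, and $X_{g,j}(k)\in\{0,\dots,r-1\}$ is this user's data point at time $k$. Group $g$ has a *profile* $P_g$, which is a distribution on $\{0,\dots,r-1\}^s$. Given $\mathbf P=(P_1,\dots,P_N)$, the vectors $(X_{g,1}(k),\dots,X_{g,s}(k))$ have law $P_g$ and are independent over $g$ and $k$.

The profiles are drawn independently from a fixed prior $\mu$ that is *regular of dimension* $d\ge2$. This means that, for some $\delta_1,\delta_2>0$,
$$\delta_1\rho^d\le\mu\{P':\|P'-P\|\le\rho\}\le\delta_2\rho^d\qquad(P\in\operatorname{supp}\mu,\ 0<\rho\le1).\tag{1}$$
A density bounded above and away from zero on the whole simplex gives $d=r^s-1$. If the marginals are drawn as in [1] and the joint law is a Lipschitz function of them, then $d=s(r-1)$.

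**Association Graph:** Let $\mathcal O$ be the set of strictly positive profiles that are not products across any split of the $s$ members into two nonempty sets. This set is open in the simplex, and we assume $\mu(\mathcal O)=1$. Every strictly positive profile with a connected association graph, in the sense of [1], belongs to $\mathcal O$.

**Anonymization Model:** The users $(1,j),\dots,(N,j)$ form *batch* $j$. The schedule is given by integers
$$0=\tau_1\le\dots\le\tau_s<\tau_{s+1}=m,\qquad\ell_j=\tau_{j+1}-\tau_j,$$
which may depend on $n$. The cycle is numbered so that $b:=\ell_s$ is the largest gap, and hence $m/s\le b\le m$. Throughout,
$$m/(\log n)^3\to\infty.\tag{2}$$
In *epoch* $t$, batch $j$ uses one set of pseudonyms at times $tm+\tau_j+1,\dots,(t+1)m+\tau_j$. They are assigned by a uniform permutation, independently of the data and independently for each batch and epoch. We write $\Pi$ for the collection of permutations. A *trace* is the sequence of $m$ data points released under one pseudonym. No obfuscation is applied.

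**Adversary Model:** The adversary observes the collection $\mathbf Y$ of all traces in $T=T(n)$ consecutive epochs, with their time stamps and batches. The adversary knows the schedule and the groups and, except in Section IV, knows $\mathbf P$. The target is $X_{1,j}(k)$, where $k$ is any time in an observed trace of user $(1,j)$.

Privacy will depend on the target's profile. We therefore state the definitions of [1]–[3] for a sequence of sets $S_n$ of profiles.

**Definition 1.** The target has *no privacy on $S_n$* if the adversary has an estimator $\widehat X$ such that
$$\mathbb P\big(\widehat X\ne X_{1,j}(k),\ P_1\in S_n\big)\to0.$$

**Definition 2.** Let $\mathcal L_g(\mathbf p)=\mathbb I(X_{g,j}(k);\mathbf Y\mid\mathbf P=\mathbf p)$. The target has *perfect privacy on $S_n$* if
$$\mathbb E\big[\mathcal L_1(\mathbf P)\,\mathbf 1\{P_1\in S_n\}\big]\to0.$$

**Definition 3.** Let $I_j(Q)$ be the mutual information between the first $j$ and the last $s-j$ coordinates under $Q$. With $\beta=1+d/2$, set
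$$J_j(P)=\min_Q\{I_j(Q)+\beta D(Q\|P)\},\qquad\Lambda_n(P)=\sum_{j<s}\ell_jJ_j(P)+\frac d2\log m.\tag{3}$$

On any compact subset of $\mathcal O$, each $J_j$ is Lipschitz, because $D(Q\|P)$ is Lipschitz in $P$ uniformly in $Q$. It is also bounded away from zero there, since $J_j(P)=0$ would force $I_j(P)=0$.

**Discussion 1:** Lapidoth and Pfister [14], and independently Tomamichel and Hayashi [15], introduced
$$J_\alpha(X;Y)=\min_{Q_X,Q_Y}D_\alpha(P_{XY}\|Q_XQ_Y),$$
where $D_\alpha$ is the Rényi divergence. For $0<\alpha<1$, this equals $\min_Q\{I_Q(X;Y)+\frac{\alpha}{1-\alpha}D(Q\|P_{XY})\}$ [14, Theorem 1]. Thus $J_j$ is their measure at order $\alpha=(d+2)/(d+4)$. The proofs use only (3).

## III. Impact of Staggering on Privacy

### A. The Data Around a Change

The *core* of epoch $t$ consists of the $b$ times $tm+\tau_s+1,\dots,(t+1)m$, at which all batches are in epoch $t$. The times $tm+1,\dots,tm+\tau_s$ form *junction* $t$. It has $s-1$ consecutive stretches, of lengths $\ell_1,\dots,\ell_{s-1}$. In stretch $j$, the first $j$ batches are in epoch $t$ and the others are still in epoch $t-1$.

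The $s$ traces of a group in epoch $t$ form a *piece*. Its part in junction $t$ is its *head*, and its part in junction $t+1$ is its *tail*. A tail and a head at the same junction combine into a *link*, which has $s$ symbols at each time of the junction. The *type* $Q=(Q_1,\dots,Q_{s-1})$ of a link lists its empirical distributions on the stretches, with empty stretches omitted. Write
$$\mathsf I(Q)=\sum_{j<s}\ell_jI_j(Q_j),\qquad\mathsf D(Q\|P)=\sum_{j<s}\ell_jD(Q_j\|P).$$

Let $Q_t(h,g)$ be the type of the link formed at junction $t$ by the tail of group $h$ and the head of group $g$. Put $D_t(g)=\mathsf D(Q_t(g,g)\|P_g)$. Let $q(Q)$ be the probability that a tail and a head, drawn independently and uniformly from the two marginal type classes of $Q$, form a link of type $Q$. Finally, put
$$\kappa=\prod_{j<s}(\ell_j+1)^{r^s},\qquad A=nb^{-d/2}.$$

**Lemma 1.** Suppose that $\ell_j=O(\log n)$ for $j<s$, so that $\log\kappa=O(\log\log n)$. Conditionally on $\mathbf P$, the following hold.

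(i) There are at most $\kappa$ types, and each satisfies
$$\kappa^{-1}e^{-\mathsf D(Q\|P_g)}\le\mathbb P(Q_t(g,g)=Q)\le e^{-\mathsf D(Q\|P_g)},\qquad\kappa^{-1}e^{-\mathsf I(Q)}\le q(Q)\le\kappa e^{-\mathsf I(Q)}.$$

(ii) We have $\mathbb Ee^{D_t(g)}\le\kappa$. For $h\ne g$, the variable
$$c_t(h,g)=\mathsf I(Q_t(h,g))+D_t(h)+D_t(g)$$
satisfies $\mathbb Ee^{c_t(h,g)}\le\kappa^4$.

(iii) Every type satisfies $\mathsf I(Q)+\beta\mathsf D(Q\|P)\ge\sum_{j<s}\ell_jJ_j(P)$. For each $P$ in a fixed compact subset of $\mathcal O$, some type attains this bound within $O(\log\log n)$, uniformly in $P$.

*Proof.* A type class of length $\ell$ and entropy $h$ on $a$ symbols has between $(\ell+1)^{-a}e^{\ell h}$ and $e^{\ell h}$ elements [16]. The number $q(Q)$ is the size of the joint class divided by the sizes of the two marginal classes. Since $r^j+r^{s-j}\le r^s$, part (i) follows.

Summing over types gives $\mathbb Ee^{D_t(g)}\le\kappa$. Given $Q_t(h,h)$ and $Q_t(g,g)$, the tail of $h$ and the head of $g$ are independent and uniform on their type classes. The conditional expectation of $e^{\mathsf I(Q_t(h,g))}$ is therefore at most $\kappa^2$. This proves (ii).

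The inequality in (iii) follows from (3). For the other assertion, round each minimizer in (3) to a type within distance $1/\ell_j$. The objective changes by $O(\log(\ell_j+2)/\ell_j)$. ∎

### B. Loss of Privacy Above the Threshold

**Theorem 1.** In the model of Section II, fix $\epsilon\in(0,1)$ and suppose that

- $S_n=\{P:\Lambda_n(P)\ge(1+\epsilon)\log n\}$;
- $T\ge T_0:=\lceil s\,n^{2/d}(\log n)^3/m\rceil$.

Then the target has no privacy on $S_n$.

**Discussion 2:** If $\tau_s/\log n\to\infty$, then $\mu(S_n)\to1$ for every period satisfying (2). By contrast, if all users are independent, then different batches and epochs are independent given the profiles. In that case the guarantee of [2] holds for all offsets.

**Proof of Theorem 1:**

The adversary keeps $T_0$ consecutive epochs containing the target trace. We number them $1,\dots,T$, so from now on $T=T_0$. For large $n$ we have $T\le n$. The adversary draws $\Pi'$ from the posterior law of $\Pi$ given $(\mathbf Y,\mathbf P)$, undoes $\Pi'$ to obtain an array $X'$, and outputs $X'_{1,j}(k)$.

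The joint law of $(\mathbf P,\mathbf Y,\Pi,\Pi')$ is invariant under exchanging $\Pi$ and $\Pi'$. This standard fact is often called the Nishimori identity [17]. In particular, $X'$ has the same law as $X$ given $\mathbf P$. Let $D'_t(g)$ be the analogue of $D_t(g)$ for $X'$.

Fix a compact set $\mathcal K\subset\mathcal O$ and put $S=S_n\cap\mathcal K$, which we may assume to be nonempty. Since $\mu(\mathcal K)$ can be arbitrarily close to one, it suffices to prove the theorem on $S$. Constants may depend on $\mathcal K$, $\epsilon$, and the model, but not on $n$.

Let $c>0$ be a lower bound for all $J_j$ on $\mathcal K$. When forming links in this proof, we retain at most the first $\lceil2c^{-1}\log n\rceil$ times of each stretch. We use $\ell_j$, for $j<s$, and $\Lambda_n$ for the resulting quantities, leaving $m$ and $b$ unchanged. Then Lemma 1 applies, and $\Lambda_n\ge(1+\epsilon)\log n$ still holds on $S$. Choose a constant $\eta>0$ so that the closed $\eta$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\mathcal O$ and
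$$\Lambda_n(P)\ge(1+\epsilon/2)\log n\quad\text{whenever }\operatorname{dist}(P,S)\le\eta.\tag{4}$$

We first divide the adversary's guess into runs, each of which follows one true group. We then bound the cost of switching between runs, show that switches are rare, and identify the target.

**First step: Dividing the guess into runs.** Put $\rho_L=C_0\sqrt{\log n/(Lb)}$ and
$$\nu_\lambda(L)=\big|\{g:\|P_g-P_\lambda\|\le2\rho_L\}\big|.$$
Let $\mathcal E$ be the event that the following statements hold, the first two for both $X$ and $X'$.

- (E1) For each group $g$ and each interval of $L$ epochs, the empirical distribution of its core data is within $\rho_L$ of $P_g$.
- (E2) For each epoch and all groups $g_1,\dots,g_s$, the empirical distribution of $(X_{g_1,1},\dots,X_{g_s,s})$ on the core is within $\rho_1$ of its mean given $\mathbf P$.
- (E3) For all $\lambda$ and all $L\le T$, we have $\nu_\lambda(L)\le C_1(n\rho_L^d+\log n)$.

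There are polynomially many conditions. For large constants $C_0$ and $C_1$, Hoeffding's inequality, (1), and a Chernoff bound give $\mathbb P(\mathcal E)\to1$. The event $\mathcal E$ is invariant under exchanging $\Pi$ and $\Pi'$.

A *run* of the pair $(\lambda,g)$ is a maximal interval of epochs in which $\Pi'$ assigns to group $\lambda$ the same $s$ pseudonyms that $\Pi$ assigns to group $g$. By (E1), a run of length $L$ satisfies
$$\|P_\lambda-P_g\|\le2\rho_L.\tag{5}$$

Suppose that $\mathcal E$ holds and $P_\lambda\in\mathcal K'$. In every epoch, the traces that $\Pi'$ assigns to $\lambda$ come from a single true group. Otherwise, by (E1) and (E2), $P_\lambda$ would be within $2\rho_1$ of a product across some split. This is impossible for large $n$, because $\mathcal K'\subset\mathcal O$ is compact and $\rho_1\to0$.

The runs of $\lambda$ therefore partition the epochs. Denote their lengths by $L_0,\dots,L_K$ and their true groups by $g_0,\dots,g_K$. Consecutive groups are distinct. The $K=K_\lambda$ *switches* occur at junctions $t_i=1+L_0+\dots+L_{i-1}$. At switch $i$, the guessed link has type $Q'_i=Q_{t_i}(g_{i-1},g_i)$, and $D'_{t_i}(\lambda)=\mathsf D(Q'_i\|P_\lambda)$.

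If $T=1$ there are no switches, and we pass to the fourth step. Assume now that $T\ge2$, so that
$$n^{2/d}(\log n)^3\le Tb\le2s\,n^{2/d}(\log n)^3.\tag{6}$$

**Second step: Bounding the cost of the switches.** We claim that there are variables $R_\lambda\ge0$ with $\mathbb ER_\lambda=O(1)$ such that, on $\mathcal E$ and for $P_\lambda\in\mathcal K'$,
$$\sum_{i=1}^K\Big[c_{t_i}(g_{i-1},g_i)+\Big(\frac d2-1\Big)D'_{t_i}(\lambda)\Big]\le K\log A+C(K+1)\log\log n+R_\lambda.\tag{7}$$

For any sequence $\mathbf L=(L_0,\dots,L_K)$ of positive integers with sum $T$, define
$$\sigma(\mathbf L)=\sum_{i=0}^K\log L_i-\log T,\qquad w(\mathbf L)=\frac{e^{-\sigma(\mathbf L)}}{[4(1+\log T)]^K}.$$
We have $e^{-\sigma(\mathbf L)}=\sum_{a=0}^K\prod_{i\ne a}L_i^{-1}$, and any $K$ of the lengths determine the remaining one. Since $\sum_{L\le T}1/L\le1+\log T$, it follows that
$$\sum_{\mathbf L}w(\mathbf L)\le\sum_{K\ge0}(K+1)4^{-K}<2.$$

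Now define
$$Z'_\lambda=\sum_{\mathbf L}w(\mathbf L)\prod_{i=1}^K\frac{e^{D'_{t_i}(\lambda)}}{\kappa},\qquad Z_\lambda=\sum_{\mathbf L}\frac{w(\mathbf L)}{\prod_{i=0}^K\nu_\lambda(L_i)}\sum_{g_0,\dots,g_K}\ \prod_{i=1}^K\frac{e^{c_{t_i}(g_{i-1},g_i)}}{\kappa^4}.$$
The inner sum is over all sequences with $g_{i-1}\ne g_i$ and $\|P_{g_i}-P_\lambda\|\le2\rho_{L_i}$. Given $\mathbf P$, different junctions are independent. Lemma 1(ii) therefore gives $\mathbb EZ'_\lambda\le2$ and $\mathbb EZ_\lambda\le2$.

By (5), the actual runs of $\lambda$ supply one term of each sum. Bounding that term by the whole sum gives
$$\sum_{i=1}^KD'_{t_i}(\lambda)\le\sigma+CK\log\log n+\log Z'_\lambda,\tag{8}$$
$$\sum_{i=1}^Kc_{t_i}(g_{i-1},g_i)\le\sigma+\sum_{i=0}^K\log\nu_\lambda(L_i)+CK\log\log n+\log Z_\lambda.\tag{9}$$
By (E3) and the upper bound in (6),
$$\log\nu_\lambda(L)\le\log A-\tfrac d2\log L+C\log\log n.$$
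The lower bound in (6) gives $A\le T^{d/2}$. Hence
$$\sum_{i=0}^K\log\nu_\lambda(L_i)\le K\log A-\tfrac d2\sigma+C(K+1)\log\log n.$$
Insert this in (9), and add (8) multiplied by $d/2-1\ge0$. The terms in $\sigma$ cancel. This proves (7) with $R_\lambda=\log(1+Z_\lambda)+(d/2-1)\log(1+Z'_\lambda)$.

**Third step: Showing that switches are rare.** Each switch breaks two true links. We use the symmetry between $\Pi$ and $\Pi'$ to compare their divergences with that of the guessed link. Groups far from $S$ may have many switches, so we attach weights:
$$\varphi_g=\begin{cases}n^{-3\operatorname{dist}(P_g,S)/\eta},&\operatorname{dist}(P_g,S)\le\eta,\\0,&\text{otherwise.}\end{cases}$$
By (5), every run of a pair $(\lambda,g)$ satisfies
$$\varphi_\lambda\ge(1-\gamma)\varphi_g-n^{-3},\qquad\gamma=6\eta^{-1}\rho_1\log n.\tag{10}$$
Assumption (2) gives $\gamma\to0$.

For a quantity $x_i$ attached to the switches, write
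$$\langle x_i\rangle=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\lambda:\varphi_\lambda>0}\varphi_\lambda\sum_{i=1}^{K_\lambda}x_i\Big].$$
Let $\sum^*$ range over all runs, of all pairs $(\lambda,g)$, that end before epoch $T$. In each term, let $t$ be the junction following the run. Exchanging $\Pi$ and $\Pi'$ turns a run of $(\lambda,g)$ into a run of $(g,\lambda)$, and exchanges $D$ and $D'$. Thus
$$\langle D'_{t_i}(\lambda)\rangle=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum\nolimits^*\varphi_\lambda D'_t(\lambda)\Big]=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum\nolimits^*\varphi_gD_t(g)\Big],$$
whereas
$$\langle D_{t_i}(g_{i-1})\rangle=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum\nolimits^*\varphi_\lambda D_t(g)\Big].$$
There are at most $NT\le n^2$ runs. Also, $D_t(g)$ and $D'_t(g)$ are $O(\log n)$ whenever $\varphi_g>0$. Applying (10) to the terms with $\varphi_g>0$ gives
$$\langle D_{t_i}(g_{i-1})\rangle\ge\langle D'_{t_i}(\lambda)\rangle-o(\log n)\langle1\rangle-o(1).$$
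The same argument, applied to runs that start after epoch 1, gives this bound for $\langle D_{t_i}(g_i)\rangle$.

Multiply (7) by $\varphi_\lambda\mathbf 1_{\mathcal E}$, sum over $\lambda$, and take expectations. Since $2+(d/2-1)=\beta$, we obtain
$$\big\langle\mathsf I(Q'_i)+\beta\mathsf D(Q'_i\|P_\lambda)\big\rangle\le(\log A+o(\log n))\langle1\rangle+O(N\log\log n).$$
By Lemma 1(iii) and (4), the quantity inside the brackets on the left is at least $\log A+(\epsilon/2)\log n-O(1)$. Therefore $\langle1\rangle=O(N\log\log n/\log n)$. The groups are exchangeable and the weight on $S$ is one, so
$$\mathbb P(\mathcal E,\ P_1\in S,\ K_1\ge1)\le\langle1\rangle/N\to0.$$

**Fourth step: Identifying the target.** Suppose that $\mathcal E$ holds, $P_1\in S$, and $K_1=0$. The guess for group 1 then follows one true group $g$ throughout, and $\|P_g-P_1\|\le2\rho_T$. Since $Tb\ge n^{2/d}(\log n)^3$, the probability that any $g\ne1$ is this close to group 1 is at most
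$$N\delta_2(2\rho_T)^d=O((\log n)^{-d}).$$
Outside this event, $g=1$ and the output is correct. ∎

## IV. An Adversary Who Knows Only the Marginals

The adversary of [1] knows each user's marginal distribution and the association graph, but need not know the joint laws. A long observation removes this handicap.

**Theorem 2.** In the model of Section II, suppose also that the vector of the $s$ marginals of a profile has an atomless distribution under $\mu$. There is a finite $T_1(n)$ such that, for $T\ge T_1(n)$, the conclusion of Theorem 1 holds for an adversary who knows only the marginals, the groups, and the schedule.

*Proof.* Fix $n$. At each time at which all batches are observed, the adversary sees the histogram of symbols in each batch. Given $\mathbf P$, these $s$-tuples of histograms are i.i.d. over time, with probability generating function
$$\prod_{g=1}^NF_g(z),\qquad F_g(z)=\sum_xP_g(x)\prod_{j=1}^sz_{j,x_j}.$$
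The polynomial $F_g$ is homogeneous of degree one in each block $z_{j,\cdot}$. A nontrivial factorization would divide the blocks between the factors, making $P_g$ a product across a split. Thus each $F_g$ is almost surely irreducible.

By unique factorization and the normalization $F_g(1,\dots,1)=1$, any array of $N$ profiles with this generating function is a permutation of $\mathbf P$. The groups almost surely have distinct vectors of marginals. Hence $\mathbf P$ is the only such array with the known marginals.

Among the arrays with these marginals, let $\widehat{\mathbf P}$ minimize the distance between its histogram law and the empirical one. The set of candidates is compact and the law is continuous in the array. The law of large numbers therefore gives $\widehat{\mathbf P}\to\mathbf P$ almost surely as $T\to\infty$.

The adversary now applies the estimator of Theorem 1 with $\widehat{\mathbf P}$ in place of $\mathbf P$. There are finitely many possible observations in $T_0$ epochs. For each of them, the posterior law of $\Pi$ is continuous at strictly positive profiles. So for all sufficiently large $T$, the substitution adds at most $1/n$ to the error probability, uniformly in the target time. ∎

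## V. Preserving Privacy by Synchronization

We now show that the constant in Theorem 1 cannot be improved by any attack or any length of observation.

**Theorem 3.** In the model of Section II, fix $\epsilon\in(0,1)$ and suppose that

- $S_n=\{P:\Lambda_n(P)\le(1-\epsilon)\log n\}$;
- $T=T(n)$ is arbitrary.

Then the target has perfect privacy on $S_n$.

**Discussion 3:** With simultaneous changes, Theorems 1 and 3 place the threshold at $m=n^{2/d+o(1)}$. It follows that the exponent $2/d$ in the observation length of Theorem 1 is optimal. Indeed, an observation spanning at most $n^{2/d-c}$ time steps, with $0<c<2/d$, can be simulated from one simultaneous period of that length.

**Proof of Theorem 3:**

We select a crowd of groups with similar profiles and reveal all their links except those of one type. An entropy count shows that the resulting fragments remain anonymous. We then deduce the bound on mutual information.

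We may assume that $k$ lies in a core. To see this, omit the pseudonym changes at every second junction, choosing the parity so that $k$ lies in a core of the new schedule. The original observation can be simulated from sufficiently many epochs of the new one. The new schedule has period $2m$ and the same $\ell_1,\dots,\ell_{s-1}$. Thus $\Lambda_n$ increases by a constant, which we absorb by decreasing $\epsilon$.

Fix a compact set $\mathcal K\subset\mathcal O\cap\operatorname{supp}\mu$ and put $S=S_n\cap\mathcal K$. Since $\mathcal L_1\le\log r$, it suffices to prove the theorem on $S$. If $S$ is nonempty, then $\ell_j=O(\log n)$ for $j<s$, so Lemma 1 applies. Until the last paragraph of the proof we condition on $\mathbf P$. All bounds are uniform in $\mathbf P$.

**First step: Choosing the crowds.** Tile $\mathbb R^{r^s}$ by half-open cubes of side $1/\log n$. In each cube that meets $S$, choose a point $P^\circ\in S$. Let $Q^\circ$ be a type attaining Lemma 1(iii) for $P^\circ$, and let $f$ be the probability of this type under $P^\circ$. Divide the cube into congruent *cells* whose side $\delta$ satisfies
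$$\tfrac12\sqrt{f/m}\le\delta\le\sqrt{f/m}.$$
This is possible by (2). Keep only the cells that meet $S$.

The sum of $\delta^d$ over these cells is $O(1)$. Indeed, center a ball of radius $\delta$ at a point of $S$ in each cell. By (1), it has $\mu$-measure at least $\delta_1\delta^d$. Any point lies in boundedly many of these balls, since they come from boundedly many cubes and from boundedly many cells in each cube.

Call a cell *crowded* if it contains the profiles of at least $N\delta^d/\log n$ groups. The other retained cells contain $O(N/\log n)$ profiles in total.

Fix a crowded cell. Let $\mathcal G$ be its set of groups and let $G=|\mathcal G|$. A true link of one of these groups is *cut* if its type is $Q^\circ$. Let $f_g$ be the probability that a given link of $g$ is cut. A link has length $O(\log n)$ and $\|P_g-P^\circ\|\le1/\log n$, so $f/C\le f_g\le Cf$. Put
$$F=\sum_{g\in\mathcal G}f_g,\qquad q=q(Q^\circ),\qquad M=Fq.$$
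Lemma 1 gives, for large $n$,
$$\begin{aligned}\log M&\ge\log n+d\log\delta+\log f+\log q-O(\log\log n)\\&\ge\log n-\tfrac d2\log m-\beta\mathsf D(Q^\circ\|P^\circ)-\mathsf I(Q^\circ)-O(\log\log n)\\&\ge\tfrac\epsilon2\log n.\end{aligned}\tag{11}$$

**Second step: Showing that most fragments remain anonymous.** Consider epochs $0,\dots,U$, where $U$ will tend to infinity with $n$ fixed. In each epoch, number the pieces of $\mathcal G$ in an independent uniform order. Let $\pi_t(v)\in\mathcal G$ be the owner of piece $v$ in epoch $t$. Let $W$ consist of $\pi_0$, the contents of all numbered pieces, and the pairs of numbers joined by true links that are not cut. We bound the entropy $H(\pi\mid W)$ from both sides.

Let $B_t$ be the set of pieces in epoch $t$ whose heads are left unpaired by $W$. Form a bipartite graph $\Gamma_t$ on the unpaired tails and heads at junction $t$, joining a tail to a head if their link has type $Q^\circ$. The sequences $\pi$ consistent with $W$ correspond bijectively to the choices of one perfect matching in each $\Gamma_t$. Write $\operatorname{per}\Gamma_t$ for the number of these matchings.

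*Lower bound.* Let $\overline{\mathbb P}$ be the law of $(W,\pi)$ when every profile in $\mathcal G$ is replaced by one fixed profile from the cell. All cut links have the same type, so under $\overline{\mathbb P}$ the posterior of $\pi$ is uniform on the consistent sequences. The profiles in the cell are bounded away from zero, and hence
$$D(\mathbb P\|\overline{\mathbb P})\le CG(U+2)m\delta^2=O(UF).$$
The chain rule for divergence now gives
$$H(\pi\mid W)\ge\sum_{t=1}^U\mathbb E\log\operatorname{per}\Gamma_t-O(UF).$$

Condition on the set of groups cut at junction $t$, and let $x$ be its size. Under $\mathbb P$, their links are independent and uniform on the type class of $Q^\circ$. List the tails in a fixed order and the heads in uniform order. Relative to independent uniform tails and heads from the marginal classes, this list has density $\operatorname{per}\Gamma_t/(x!\,q^x)$. Divergence is nonnegative, so the conditional mean of $\log\operatorname{per}\Gamma_t$ is at least
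$$\log(x!\,q^x)\ge x\log(xq/e).$$
The right side is convex in $x$, and the mean of $x$ is $F$. Consequently,
$$H(\pi\mid W)\ge UF\log M-O(UF).\tag{12}$$

*Upper bound.* Let $p_t(v)$ be the posterior probability, given $W$, of the actual owner of piece $v$. Given $W$ and $\pi_{t-1}$, only the owners of the pieces in $B_t$ are unknown. The owner of $v\in B_t$ is among the owners of its $\deg v$ neighbors in $\Gamma_t$.

For each such $v$, take the equal mixture of the uniform law on these candidates and the posterior law given $W$. Use the product of these mixtures as a coding distribution for $\pi_t$. The code length for $v$ is
$$-\log\Big(\frac{p_t(v)}2+\frac1{2\deg v}\Big)\le\log2+\log M-\log^+(Mp_t(v))+\frac{\deg v}M,$$
where $\log^+=\max(\log,0)$. Moreover,
$$\mathbb E\sum_{v\in B_t}\deg v\le F+qF^2\le2FM.$$
Entropy is at most expected code length. Summing over $t$ and comparing with (12), we find
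$$\mathbb E\sum_{t=1}^U\sum_{v\in B_t}\log^+(Mp_t(v))=O(UF).\tag{13}$$

The cut links divide the pieces of each group into *fragments*. These are determined by $W$, so $p_t(v)$ is constant along each fragment. Call a fragment *exposed* if this value is at least $M^{-1/2}$. By (13), the expected number of exposed fragments that start after epoch 0 is $O(UF/\log M)$.

A fragment of group $g$ starts at a given epoch $t\ge1$ with probability $f_g$. Its length is then dominated by a geometric variable of parameter $f_g$. The expected sum of the squared lengths of these fragments is therefore at most
$$\sum_{g\in\mathcal G}Uf_g\cdot\frac2{f_g^2}=O(UG/f).$$
By Cauchy–Schwarz and $F\le CGf$, the exposed ones have expected total length $O(UG/\sqrt{\log M})$. The fragments that start at epoch 0 have expected total length $O(G/f)$, uniformly in $U$.

Let $e_{t,g}$ be the expectation of $p_t(v)$ at the piece $v$ owned by $g$. These estimates and (11) give
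$$\limsup_{U\to\infty}\frac1{UG}\sum_{t=1}^U\sum_{g\in\mathcal G}e_{t,g}\le M^{-1/2}+O\big((\log M)^{-1/2}\big)=O\big((\log n)^{-1/2}\big).\tag{14}$$

**Third step: Bounding the leakage.** Fix $g\in\mathcal G$ and a time $k$ in the core of epoch $t$. Draw $\pi'$ from the posterior given $W$. Let $\xi$ and $\xi'$ be the traces that $\pi$ and $\pi'$ assign to user $(g,j)$ in that epoch. They come from the same piece with probability $e_{t,g}$.

For a symbol $a$, put $\theta_a=\mathbb P(\xi(k)=a)$ and $\psi_a=\mathbb P(\xi(k)=a\mid W)$. Then
$$\mathbb E\psi_a=\theta_a,\qquad\mathbb E\psi_a^2=\mathbb P(\xi(k)=\xi'(k)=a).$$
Permuting the times of this core, simultaneously in all pieces, preserves the joint law of $(W,\pi,\pi')$. Hence $\mathbb E\psi_a^2$ is the expected fraction of core times at which $\xi$ and $\xi'$ both equal $a$.

For each $h\in\mathcal G\setminus\{g\}$, the fraction of core times at which $X_{g,j}$ and $X_{h,j}$ both equal $a$ is an average of $b$ independent indicators, with mean $\theta_a^2+O(\delta)$. By Hoeffding's inequality, the largest deviation over all $h$ has expectation $O(\sqrt{\log n/b})$. Using (2), we obtain
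$$\operatorname{Var}\psi_a\le e_{t,g}+O(1/\log n).$$
Divergence is at most chi-square divergence, and the $\theta_a$ are bounded away from zero. Thus
$$\mathbb I(X_{g,j}(k);W)\le\sum_a\frac{\operatorname{Var}\psi_a}{\theta_a}\le C\Big(e_{t,g}+\frac1{\log n}\Big).\tag{15}$$

By stationarity, we may shift the $T$ observed epochs so that the target lies in any epoch $t$ with $T\le t\le U-T$. The observation $\mathbf Y$ can then be simulated from $W$, the independent data of the groups outside $\mathcal G$, and fresh permutations. So (15) bounds $\mathcal L_g(\mathbf P)$ for every such $t$. Average over $t$ and $g$, let $U\to\infty$, and apply (14). This gives
$$\frac1G\sum_{g\in\mathcal G}\mathcal L_g(\mathbf P)=O\big((\log n)^{-1/2}\big).$$

Finally, sum over the crowded cells and use $\mathcal L_g\le\log r$ in the other retained cells. We get
$$\frac1N\sum_{g=1}^N\mathcal L_g(\mathbf P)\,\mathbf 1\{P_g\in S\}=O\big((\log n)^{-1/2}\big).$$
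Taking expectations over $\mathbf P$ and using exchangeability completes the proof. ∎

Perfect privacy does not require that a typical change be hard to follow.

**Theorem 4.** In the model of Section II, fix $\epsilon\in(0,1)$, suppose that $\tau_s=O(\log n)$, and let
$$S_n=\Big\{P:\sum_{j<s}\ell_jI_j(P)+\frac d2\log m\ge(1+\epsilon)\log n\Big\}.$$
There is a rule that takes a piece in epoch 1 and, using only the observed traces, selects a successor in epoch 2. Applied to the piece of group 1, it satisfies $\mathbb P(\text{wrong successor},\ P_1\in S_n)\to0$. Moreover, $J_j(P)<I_j(P)$ for all $P\in\mathcal O$ and $j<s$.

*Proof.* Consider the tuples of traces in epoch 2, one from each batch, whose empirical distribution on the core is within $2\rho_1$ of that of the given piece. Select one whose link with the given piece maximizes $\mathsf I$.

As before, restrict $P_1$ to a compact subset of $\mathcal O$. On (E2) for these two epochs, the true successor is a candidate, and every candidate is the piece of a group $g$ with $\|P_g-P_1\|\le4\rho_1$. By (1), the expected number of such groups $g\ne1$ is at most $A(\log n)^{O(1)}$. For each of them, Lemma 1(ii) gives
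$$\mathbb P\big(\mathsf I(Q_2(1,g))\ge\log A+\tfrac\epsilon2\log n\ \big|\ \mathbf P\big)\le\kappa^4A^{-1}n^{-\epsilon/2}.$$
So with probability tending to one, no wrong candidate reaches this score. Since $\ell_j=O(\log n)$, the law of large numbers shows that the true score is $\sum_{j<s}\ell_jI_j(P_1)+o(\log n)$ in probability. On $S_n$ this is at least $\log A+\epsilon\log n-o(\log n)$, which proves the first assertion.

The gradient of $D(\cdot\|P)$ along the simplex vanishes at $P$. The gradient of $I_j$ is, up to an additive constant, the logarithm of the ratio of $P$ to the product of its two marginals. This is nonconstant for $P\in\mathcal O$. Hence $Q=P$ is not a minimizer in (3), and $J_j(P)<I_j(P)$. ∎

**Example 1.** Let $r=s=2$ and let $\mu$ be uniform, so that $d=3$ and $\alpha=5/7$. Take $m\le n^{2/3-c}$ for a fixed $c>0$. Consider profiles near that of two fair bits which disagree with probability $0.1$. At this profile, convexity [14] and symmetry give
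$$J_{5/7}=\log2-\tfrac72\log\big(0.1^{5/7}+0.9^{5/7}\big)\approx0.295,$$
while the mutual information is about $0.368$. Consecutive pseudonyms can be linked once the offset exceeds about $2.72\log(n/m^{3/2})$. Privacy remains perfect until the offset reaches about $3.39\log(n/m^{3/2})$. Between these values, rare atypical links are enough to keep the users anonymous.

## VI. Conclusion

The privacy of dependent users is determined jointly by the lifetime of their pseudonyms and by how closely their changes are synchronized. For the model of Section II we found the sharp first-order threshold in both parameters. Table I summarizes the consequences.

**Table I.** Critical period, up to a factor $n^{o(1)}$, for sufficiently long observation and $m\gg(\log n)^3$.

| Users and offsets | Critical period |
|---|---|
| Independent users, any offsets [2], [3] | $n^{2/(r-1)}$ |
| Dependent groups, $\tau_s=o(\log n)$ | $n^{2/d}$ |
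| Dependent pairs, $\tau_2\sim c\log n$, $cJ_\alpha<1$ | $n^{(2/d)(1-cJ_\alpha)}$ |
| Dependent pairs, $\tau_2\sim c\log n$, $cJ_\alpha>1$ | No period in this range is safe |
| Dependent groups, $\tau_s\gg\log n$ | No period in this range is safe |

The attack in Theorem 1 samples from a posterior distribution, and we have not shown that its threshold can be reached in polynomial time. Theorem 2 gives no explicit bound on the observation length. Periods of order $(\log n)^3$ or less, Markov data, and the addition of obfuscation also remain open.
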